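# Long-Run Ad Load Design for Sponsored Search Markets with Diminishing Returns: Experiments, Bounds, and Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

User cohorts measure the effect of ad load at current bids. After a launch, advertisers bid differently, and we ask how many slow, market-wide experiments it takes to optimize against their response.

In our model, advertisers have no budget caps and have arbitrary unknown diminishing returns to total installs. They play the VCG-equivalent equilibrium of the generalized second-price auction on each query. User response is known, position effects do not depend on ad load, and ad-free pages are allowed. Conversions depend only on the query and the load, and fall weakly with the load. Each experiment reveals equilibrium volumes and marginal values.

With at most $K$ ads per page, $O(\sqrt K\,\varepsilon^{-1}\log(2K/\varepsilon))$ experiments find a query-level policy within $\varepsilon$ of the global long-run optimum, whatever the numbers of queries and advertisers. Even a single query needs $\Omega(1/\varepsilon)$ experiments. Designs that treat all queries alike need $\Theta(1/\varepsilon^2)$ for fixed $K$. For Lipschitz demand curves and exact observations, we also give a long-run dynamic-regret bound that does not depend on market size. These results limit experimentation, not computation: offline planning is NP-hard.

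**Keywords:** Sponsored search, Ad load, Market equilibrium, Adaptive experimentation

## 1 Introduction

### 1.1 Ad Load and Advertiser Response

A search platform chooses how many ads to show on each query. Rashid and Yoganarasimhan (2026) show that adapting this choice across queries and over time improves the trade-off between revenue and conversions. Their system, e-LAAL, picks the load with the best recent outcomes and keeps static user cohorts for comparison. They caution that their 22-day evaluation may end before advertisers have adjusted.

Larger cohorts cannot resolve that concern, because all cohorts face the same bids. A launch gives advertisers more installs, which lowers their value for the next install and hence their bids. The comparison cohorts lose revenue as well. A policy can thus beat every cohort while destroying almost all revenue (§3.2).

### 1.2 Research Agenda and Challenges

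The direct remedy is to apply a policy to the whole market and wait for bids to settle. We call this a *market experiment*. Adjustment can take months (Alcobendas and Zeithammer, 2023), so market experiments are scarce even when users are plentiful. We ask three questions. How many are needed to find the best long-run query-level policy? Is it enough to vary the sizes of static cohorts? What can be guaranteed when demand drifts?

There are three challenges. First, advertisers link queries together, so queries cannot be tuned separately. Second, the objective is not concave, and local improvement need not reach the optimum. Third, the platform cannot choose which point of an advertiser's demand curve it observes. The equilibrium chooses that point, and an advertiser who wins almost nothing may set the price on a very large query.

### 1.3 Our Approach and Findings

We work under Assumptions A1–A4 of §3, which the abstract summarizes.

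First, we design an algorithm called *Sweep-and-Trim*. It finds a globally $\varepsilon$-optimal policy in $O(\sqrt K\,\varepsilon^{-1}\log(2K/\varepsilon))$ experiments and tolerates small relative measurement errors (Theorem 1). Demand curves need only be continuous and nonincreasing.

Second, we show that one query with two advertisers already requires $\Omega(1/\varepsilon)$ experiments (Theorem 2). For fixed $K$, an arbitrarily large network of linked auctions is therefore no harder than a single auction, up to one logarithm.

Third, we show that experiments which only resize static cohorts are quadratically slower, even if they are chosen adaptively (Theorem 3).

Finally, we let demand drift and drop the restrictions on page layout. With Lipschitz curves, exact observations and a known variation budget $V$, we obtain regret $O(\sqrt T+V^{1/4}T^{3/4})$ against the best long-run policy of each period (Theorem 4).

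### 1.4 Contributions and Implications

Substantively, the results show that in this model the size of a market is no barrier to optimizing its equilibrium.

Methodologically, we use the removal of ads both to repair a policy and to learn. When some advertisers bid less than planned, we take a little of their supply away. Either most of them recover, or the data rule out a definite area of possible demand. A preliminary sweep leaves little such area, so the second outcome is rare.

For managers, the results separate two tasks. User cohorts measure user response, while a limited number of targeted market-wide changes measure advertiser response.

## 2 Related Literature

First, we build on the equilibrium theory of the generalized second-price (GSP) auction (Edelman et al., 2007; Varian, 2007). Kim et al. (2012) study the number of slots, and Roughgarden et al. (2012) study supply limits as a revenue instrument. Chawla et al. (2016) infer counterfactual position-auction revenue from bids. In this work, values do not depend on what a bidder wins in other auctions. That dependence is the unknown object here.

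Second, we relate to work on experiments in markets. Basse et al. (2016) show how budgets bias auction experiments. Wager and Xu (2021) and Munro et al. (2023) recover equilibrium derivatives in smooth mean-field models by perturbing individual payments or prices. Our platform changes only ad load, and it seeks a global optimum without smoothness. In exchange, it moves the whole market and observes each advertiser.

Third, we relate to profit maximization from revealed preferences. Roth et al. (2016) assume a homogeneous valuation, which makes profit concave in the bundle sold. Ji et al. (2017) obtain nearly matching query bounds for nonconcave profit when valuations and costs are separable across goods. Our problem is neither concave nor separable across queries. We know of no earlier market-size-independent bound for it.

Finally, several of our tools are standard. Lemmas A.2 and A.3 are gross-substitutes comparisons in the tradition of Kelso and Crawford (1982); Conitzer et al. (2022) prove related monotonicity results for first-price pacing. Measuring uncertainty about a monotone function by the area of boxes is classical (Kiefer, 1957). Theorem 2 hides a small bump in a demand curve, in the manner of Kleinberg and Leighton (2003). Theorem 4 uses Lipschitz envelopes (Piyavskii, 1972) and restarts (Besbes et al., 2014). What we add is the market-wide area bound, the trimming argument, the lower bound for static cohorts, and the inequality that converts revenue errors into welfare errors.

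## 3 Problem Setup

### 3.1 Background

**Queries and pages.** Query $q$ has traffic share $\nu_q$, where $\sum_q\nu_q=1$. There are $m\ge K+1$ advertisers; we add zero-value advertisers if necessary.

> **A1 (Pages).** A page may show $i\in\{0,\dots,K\}$ ads. Advertiser $j$ in position $k\le i$ receives $c_{qk}g_{jq}$ expected installs. Here $g_{jq}\in[0,1]$, $c_{q1}\ge\dots\ge c_{qK}\ge0$ and $\sum_kc_{qk}\le1$.

**Definition 1 (Policy).** A policy $\pi$ gives a distribution of the ad load $i$ for each query. Its *supply* is $\omega_{qk}=c_{qk}\Pr(i\ge k)$, with $\omega_{qk}=0$ for $k>K$.

**Advertisers.** Let $y_j$ be advertiser $j$'s installs per search, aggregated over all queries. We call it the advertiser's *volume*.

> **A2 (Demand).** Advertiser $j$'s payoff is $\int_0^{y_j}h_j$ minus its payments. The demand curve $h_j:[0,\infty)\to[0,1]$ is continuous and nonincreasing.

**Definition 2 (Equilibrium).** An equilibrium for supply $\omega$ is a pair $(\alpha,y)$ satisfying
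$$\alpha_j=h_j(y_j),\qquad y_j=\sum_q\nu_q\,g_{jq}\,\mathbb E\big[\omega_{q,\sigma_q(j)}\big].$$
Here $\sigma_q$ is a random ranking that sorts the scores $g_{jq}\alpha_j$ in decreasing order. Randomness only breaks ties.

For fixed values $\alpha$, the GSP auction with position weights $\omega_q$ has an equilibrium that ranks by score and charges VCG payments (Edelman et al., 2007; Varian, 2007). We assume that it is played on each query. An advertiser's payoff lies below its linearization at $y_j$, so changing bids on several queries at once is also unprofitable.

Write $z_{qk}(\alpha)$ for the $k$th largest score on query $q$. Revenue per search is
$$\mathrm{Rev}(\omega,\alpha)=\sum_q\nu_q\sum_{k=1}^Kk(\omega_{qk}-\omega_{q,k+1})\,z_{q,k+1}=\sum_q\nu_q\sum_{k=1}^K\omega_{qk}\big[kz_{q,k+1}-(k-1)z_{qk}\big].\tag{1}$$
The two expressions give two properties.

- **(R1)** Revenue is nondecreasing and homogeneous of degree one in $\alpha$, and it is at most 1 on $[0,1]^m$.
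- **(R2)** At fixed $\alpha$, adding position $k$ to a page raises that page's revenue by at most $c_{qk}z_{qk}$.

**Conversions.** We measure conversions in revenue units, which absorbs the platform's scalarization weight.

> **A3 (Conversions).** Expected conversions $\mathrm{Conv}_q(i)$ depend only on the query and the load, and are nonincreasing in $i$.

### 3.2 Problem Definition

An equilibrium exists, and its values $\alpha(\pi)$ are unique (Web Appendix A). The *long-run reward* and the benchmark are
$$F(\pi)=\mathrm{Rev}(\omega(\pi),\alpha(\pi))+\sum_q\nu_q\,\mathbb E_\pi[\mathrm{Conv}_q(i)],\qquad \mathrm{OPT}=\sup_\pi F(\pi).$$
The *loss* of $\pi$ is $\mathrm{OPT}-F(\pi)$.

> **A4 (Information).** The platform knows $\nu$, $c$, $g$ and $\mathrm{Conv}$, but not the curves $h_j$. A market experiment runs a policy and reveals one of its equilibria $(\alpha,y)$, selected arbitrarily.

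The known quantities describe user response, which cohorts can measure. A4 also assumes that marginal values can be recovered from bids.

We say that observations have *relative error* $\xi$ if the platform instead sees $\tilde\alpha_j\in[\alpha_j,(1+\xi)\alpha_j]$ and $\tilde y_j\in[y_j,(1+\xi)y_j]$. Two-sided relative errors take this form after the reports are scaled up.

**Illustrative example.** Take one query with $c=(\frac12,\frac12)$, constant conversions, and three identical advertisers with $g=1$. Let $h=1$ on $[0,\frac16]$ and $h=\gamma>0$ on $[\frac14,\infty)$. Always showing one ad earns $\frac12$.

At any common value $\alpha$, a two-ad page earns twice as much as a one-ad page. A greedy rule therefore chooses two ads. Once it serves 90% of users, each advertiser's volume is at least $0.3$, and revenue is at most $\gamma$. The greedy arm then reports a 100% lift over the one-ad cohort and has zero regret at the prevailing bids. Yet it keeps at most a fraction $2\gamma$ of the original revenue.

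## 4 Long-Run Ad Load Design

### 4.1 Sweep-and-Trim Architecture

The algorithm has three components.

**The sweep.** For $s=0,\dots,n$, show $K$ ads on a share $s/n$ of the searches for every query, and no ads on the rest. Denote the resulting equilibria by $(\alpha^s,y^s)$.

**Plans.** A *plan* $P$ consists of target values $\beta\in[0,1]^m$ and, for each query, a joint distribution of an ad load and a ranking that sorts $g_{jq}\beta_j$. It determines a policy $\pi(P)$, planned volumes $y(P)$, and a planned reward $F(P)$ computed at values $\beta$. The planned value of a set $S$ of advertisers is
$$\mathrm{val}_P(S)=\sum_{j\in S}\beta_jy_j(P)\le1.$$

A plan is *admissible* if, for every $j$,

- $\beta_j\le\tilde\alpha_j^0$, and
- no past observation has both $\tilde y_j<y_j(P)$ and $\tilde\alpha_j<\beta_j$.

Every true equilibrium is an admissible plan. The admissible plans form a compact set, so a best one exists, and its planned reward is at least $\mathrm{OPT}$.

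**Trimming.** To *trim $S$ with probability $p$*, take each planned page and, with probability $p$, delete its first ad from $S$ together with all ads below it. The targets $\beta$ do not change. Only the resulting distribution of ad loads is deployed, and the auction determines the actual ranking.

### 4.2 Decision Rule and Algorithm

Given $\varepsilon\in(0,1)$, set
$$D=\Big\lceil2\log_2\frac{4K}\varepsilon\Big\rceil,\quad \tau=\frac{\varepsilon}{2KD},\quad \xi=\frac\tau4,\quad n=\Big\lceil\frac{8\sqrt KD}\varepsilon\Big\rceil,\quad \theta_\ell=\frac{1-\varepsilon/4}{(1+\xi)^{\ell}}.$$

**Algorithm 1 (Sweep-and-Trim).**

1. Run the sweep.
2. Start a *round*. Let $P_0$ be an admissible plan with the largest planned reward, and let $\beta$ be its targets. Let $S_0$ be the set of all advertisers.
3. For $\ell=1,2,\dots$:
   - Obtain $P_\ell$ from $P_{\ell-1}$ by trimming $S_{\ell-1}$ with probability $p_\ell=\min\{1,\tau/\mathrm{val}_{P_{\ell-1}}(S_{\ell-1})\}$, where $\tau/0=\infty$.
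   - Run $\pi(P_\ell)$ and form the *shortfall set* $S_\ell=\{j:\tilde\alpha_j<\theta_\ell\beta_j\}$.
   - If $S_\ell$ is empty, return $\pi(P_\ell)$.
   - Otherwise, if $\mathrm{val}_{P_{\ell-1}}(S_\ell)\ge\frac12\mathrm{val}_{P_{\ell-1}}(S_{\ell-1})$, the round *fails*. Go to step 2.

### 4.3 Why Sweep-and-Trim Fits This Setting

The sweep need not learn any particular curve well. An advertiser's volume may jump from zero to its maximum in a single step. However, consecutive observations enclose each curve in boxes, and the boxes of all advertisers together have area at most $1/n$.

Small area does not imply accurate revenue forecasts, because a small advertiser can set a large price. Trimming addresses this. Its cost is proportional to the value of the slots an advertiser wins, so protecting a small price setter is cheap.

A trim cannot control any one advertiser's volume. It does control the shortfall set as a group, since advertisers whose values fell furthest cannot take positions from the others. If their values stay low after a trim, the experiment rules out an area of order $\varepsilon\tau$ inside the boxes. Hence there are $O(1/(n\varepsilon\tau))$ failed rounds, and $n$ balances their cost against that of the sweep.

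### 4.4 Theoretical Guarantee for Sweep-and-Trim

**Theorem 1 (Global long-run optimization).** *Assume A1–A4, and allow observations with relative error $\xi=\varepsilon/(8KD)$. Algorithm 1 stops after at most*
$$\frac{18\sqrt K}{\varepsilon}\Big\lceil2\log_2\frac{4K}\varepsilon\Big\rceil$$
*market experiments and returns a policy $\pi$ with $F(\pi)\ge\mathrm{OPT}-\varepsilon$.*

*Proof.* See Web Appendix B.

The bound does not involve the number of queries, the number of advertisers, the smallest traffic share, or the slopes of the curves. The returned policy has actually been run, and the last plan $P_0$ certifies an upper bound on what any policy could earn.

The proof uses the payment rule only through (R1) and (R2). It therefore also covers markets in which advertisers pay $\alpha_j$ per install. With $h_j(y)=\min\{v_j,B_j/y\}$, these include first-price markets with budget pacing.

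## 5 Comparisons with Benchmark Designs

A *design* chooses experiments adaptively, possibly at random, and then returns a policy.

### 5.1 Unrestricted Designs

**Theorem 2 (Lower bound).** *For every design that uses $N$ exact experiments, there is a market satisfying A1–A4, with one query and two advertisers of positive value, in which its expected loss is at least $1/(32(N+1))$.*

*Proof.* See Web Appendix C.

For fixed $K$, Theorem 1 is thus optimal up to its logarithm.

### 5.2 Uniform Designs

A design is *uniform* if each experiment uses the same distribution of ad loads on all queries. Such experiments can be run by resizing static cohorts. The returned policy may still depend on the query.

**Theorem 3 (Uniform designs are quadratically slower).** *Assume A1–A4 with exact observations.*

*(a) A sweep with $n=\lceil4K/\varepsilon^2\rceil$ suffices to find a policy with loss at most $\varepsilon$.*

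*(b) Every uniform design that uses $N\ge1$ experiments has expected loss at least $1/(2304\sqrt N)$ in some market.*

*Proof.* See Web Appendix C.

Query-level targeting is therefore valuable in the experiments themselves, as well as in the final policy.

## 6 Discussion and Robustness Checks

### 6.1 Drift and General Layouts

Extra ads may dilute attention to the top position, a platform may insist on showing at least one ad, and demand changes over time. We can allow all three if the curves are smooth.

Let the feasible loads be any nonempty subset of $\{0,\dots,K\}$. Let load $i$ have its own known position effects $c_{qi1}\ge\dots\ge c_{qii}\ge0$, with sum at most 1 and with $c_{qik}=0$ for $k>i$. Supply is now $\omega_{qk}=\mathbb E_\pi[c_{qik}]$, and revenue is still given by (1). The known function $\mathrm{Conv}_q(i)$ may be arbitrary.

Each period $t=1,\dots,T$ is one exact market experiment under curves $h^t$. The sequence of curves is fixed in advance. Put $G_j=\sum_q\nu_qg_{jq}^2$, assumed positive. We call a profile of curves *$L$-smooth* if it satisfies A2 and curve $j$ is $(L/G_j)$-Lipschitz.

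Let $\bar\omega_q=(1,1,\frac12,\dots,\frac1K,0,\dots,0)$. Let $\bar Y$ be the set of volume vectors that lotteries over rankings produce under supply $\bar\omega$. Assume that
$$\sum_{t<T}\ \max_{y\in\bar Y}\ \sum_j\int_0^{y_j}\big|h_j^{t+1}-h_j^t\big|\le V.$$
Write $F_h$ for the long-run reward under curves $h$. Put $\Gamma=2+\ln K$ and $\Lambda=\max\{L,K\}$. Each term of the sum is at most $\Gamma$, so we may take $V\le\Gamma T$.

**Algorithm 2.** Use blocks of $M=\min\{T,\lceil\sqrt{\Gamma T/V}\rceil\}$ periods, with $M=T$ if $V=0$. At the start of a block, set $H_j\equiv1$. In each period, run a policy $\pi_t$ that maximizes $F_H$, observe $(\alpha,y)$, and update
$$H_j(u)\leftarrow\min\{H_j(u),\ \alpha_j+(L/G_j)(y_j-u)_+\}.$$

**Theorem 4 (Long-run dynamic regret).** *In this setting, suppose that every $h^t$ is $L$-smooth and that $L$ and $V$ are known. Then*
$$\sum_{t=1}^T\Big[\max_\pi F_{h^t}(\pi)-F_{h^t}(\pi_t)\Big]\le4\sqrt{\Lambda\Gamma T}+8\sqrt\Lambda\,(\Gamma V)^{1/4}T^{3/4}.$$

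*Proof.* See Web Appendix D.

The drift exponents equal those of the e-LAAL guarantee, but the two results are not directly comparable. Ours covers all queries jointly and lets advertisers respond to the benchmark policy. Theirs allows noisy per-search feedback. We do not claim that the rate in Theorem 4 is optimal.

### 6.2 Computation

Both algorithms solve an offline planning problem. Some computational difficulty is unavoidable, even when there is nothing to learn.

**Proposition 1.** *Computing $\mathrm{OPT}$ is NP-hard, even when $K=1$ and the curves are known and piecewise linear.*

*Proof.* See Web Appendix C.

## 7 Conclusion

Under A1–A4 and for fixed $K$, finding an $\varepsilon$-optimal long-run ad-load policy takes about $1/\varepsilon$ market experiments, however many queries and advertisers there are. Resizing static cohorts alone takes about $1/\varepsilon^2$.

Three extensions remain open. One is budget caps under GSP, where a rival's bid changes an advertiser's spending and our monotonicity argument no longer applies. The others are conversions that depend on which ads are shown, and advertisers who bid to mislead the learning algorithm.

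## References

Alcobendas, M. and R. Zeithammer (2023). Slim shading in ad auctions: Adjustment of bidding strategies to first-price rules. Working paper.

Basse, G., H. Azari Soufiani, and D. Lambert (2016). Randomization and the pernicious effects of limited budgets on auction experiments. arXiv:1605.09171.

Besbes, O., Y. Gur, and A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Chawla, S., J. Hartline, and D. Nekipelov (2016). A/B testing of auctions. *EC*.

Conitzer, V., et al. (2022). Pacing equilibrium in first price auction markets. *Management Science*.

Edelman, B., M. Ostrovsky, and M. Schwarz (2007). Internet advertising and the generalized second-price auction. *American Economic Review*.

Ji, Z., R. Mehta, and M. Telgarsky (2017). Social welfare and profit maximization from revealed preferences. arXiv:1711.02211.

Kelso, A. and V. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica*.

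Kiefer, J. (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *Journal of SIAM*.

Kim, A., S. Balachander, and K. Kannan (2012). On the optimal number of advertising slots in a generalized second-price auction. *Marketing Letters*.

Kleinberg, R. and T. Leighton (2003). The value of knowing a demand curve. *FOCS*.

Munro, E., S. Wager, and K. Xu (2023). Treatment effects in market equilibrium. arXiv:2109.11647.

Piyavskii, S. (1972). An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*.

Rashid, M. and H. Yoganarasimhan (2026). Adaptive ad load design for sponsored search markets: Evidence, theory, and deployment. arXiv:2607.14418.

Roth, A., J. Ullman, and Z. S. Wu (2016). Watch and learn: Optimizing from revealed preferences feedback. *STOC*.

Roughgarden, T., I. Talgam-Cohen, and Q. Yan (2012). Supply-limiting mechanisms. *EC*.

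Varian, H. (2007). Position auctions. *International Journal of Industrial Organization*.

Wager, S. and K. Xu (2021). Experimenting in equilibrium. *Management Science*.

# Web Appendix

## A Equilibrium Properties

In this appendix, a *supply* is any array with $\omega_{q1}\ge\dots\ge\omega_{qm}\ge0$. Write $\langle\omega,z\rangle=\sum_q\nu_q\sum_k\omega_{qk}z_{qk}$, and let $\|\cdot\|$ be the associated norm. Let $U_h(\omega)$ be the maximum of $\sum_j\int_0^{y_j}h_j$ over the polytope of volumes that lotteries over rankings produce under $\omega$.

**Lemma A.1 (Existence).** *The equilibrium volumes are exactly the maximizers that define $U_h(\omega)$. In particular, an equilibrium exists.*

*Proof.* The objective is concave and differentiable, with gradient $\alpha=(h_j(y_j))_j$. So $y$ is optimal exactly when it maximizes $y'\mapsto\alpha\cdot y'$ over the polytope. By rearrangement, this holds exactly when $y$ comes from rankings that sort the scores, after positions of equal weight are reordered if necessary. ∎

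**Lemma A.2 (Shortfall inequality).** *Let $\alpha,\beta\ge0$, $\theta>0$ and $S=\{j:\alpha_j<\theta\beta_j\}$. On one query, let $\sigma$ sort $g_j\alpha_j$ and let $\sigma'$ sort $g_j\beta_j$. For all weights $w_1\ge\dots\ge w_m\ge0$,*
$$\sum_{j\in S}\beta_jg_jw_{\sigma(j)}\le\sum_{j\in S}\beta_jg_jw_{\sigma'(j)}.$$
*Consequently, if plan $P$ has targets $\beta$ and $(\alpha,y)$ is an equilibrium of $\pi(P)$, then $\sum_{j\in S}\beta_jy_j\le\mathrm{val}_P(S)$.*

*Proof.* The vector $w$ is a nonnegative combination of the indicators of the top $k$ positions, so it suffices to treat one such indicator. Let $A$ and $B$ be the top-$k$ sets under $\sigma$ and $\sigma'$. Pair $A\setminus B$ bijectively with $B\setminus A$.

Suppose that $j\in(A\setminus B)\cap S$ has $g_j>0$ and is paired with $l$. Then
$$g_l\alpha_l\le g_j\alpha_j<\theta g_j\beta_j\le\theta g_l\beta_l.$$
Thus $l\in S$ and $g_l\beta_l\ge g_j\beta_j$. Summing over pairs proves the inequality.

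For the consequence, take $w_k=c_{qk}\mathbf 1\{k\le i\}$ and average over rankings, loads and queries. The plan and the equilibrium have the same distribution of loads. ∎

**Lemma A.3 (Monotonicity).** *Let $(\alpha,y)$ be an equilibrium for $(h,\omega)$, and let $(\alpha',y')$ be one for $(h',\omega')$. If $h\ge h'$ and $\omega\le\omega'$, then $\alpha\ge\alpha'$. In particular, equilibrium values are unique.*

*Proof.* Let $S=\{j:\alpha_j<\alpha'_j\}$. Replacing $\omega$ by $\omega'$ and then applying Lemma A.2 gives $\sum_S\alpha'_jy_j\le\sum_S\alpha'_jy'_j$. But each $j\in S$ has $\alpha'_j>0$ and $h_j(y_j)<h'_j(y'_j)\le h_j(y'_j)$, so $y_j>y'_j$. Hence $S$ is empty. ∎

**Lemma A.4 (Two supplies).** *Fix $h$. Let $(\alpha,y)$ and $(\alpha',y')$ be equilibria for $\omega$ and $\omega'$, with sorted scores $z$ and $z'$. Then*
$$(\alpha-\alpha')\cdot(y'-y)\le\langle\omega'-\omega,z-z'\rangle,\tag{2}$$
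$$\langle\omega'-\omega,z'\rangle\le U_h(\omega')-U_h(\omega)\le\langle\omega'-\omega,z\rangle.\tag{3}$$

*Proof.* Rearrangement gives $\alpha\cdot y=\langle\omega,z\rangle$ and $\alpha\cdot y'\le\langle\omega',z\rangle$. With concavity,
$$U_h(\omega')-U_h(\omega)\le\alpha\cdot(y'-y)\le\langle\omega'-\omega,z\rangle.$$
Exchanging the two supplies gives the other half of (3). Adding the two right-hand inequalities gives (2). ∎

## B Guarantee for Sweep-and-Trim

The supply of any policy lies between $0$ and $c$. By Lemma A.3, its equilibrium values satisfy $\alpha^n\le\alpha\le\alpha^0=h(0)$, and $\alpha^s$ is nonincreasing in $s$. Whenever $\alpha_j^s>\alpha_j^{s+1}$, we have $y_j^s<y_j^{s+1}$. In that case define the *box*
$$B_{js}=[y_j^s,y_j^{s+1}]\times[\alpha_j^{s+1},\alpha_j^s].$$

**Lemma B.1 (Sweep area).** *The areas of all boxes sum to at most $1/n$.*

*Proof.* Step $s$ has supply $(s/n)c$. By (2), the total area is
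$$\sum_{s<n}(\alpha^s-\alpha^{s+1})\cdot(y^{s+1}-y^s)\le\frac1n\sum_{s<n}\langle c,z^s-z^{s+1}\rangle\le\frac{\langle c,z^0\rangle}n\le\frac1n.\qquad∎$$

**Lemma B.2 (Cost of trimming).** *Trimming $S$ with probability $p$ multiplies the planned volume of each $j\in S$ by $1-p$. It raises no planned volume and no coordinate of the supply. It lowers the planned reward by at most $Kp\,\mathrm{val}_P(S)$.*

*Proof.* The first two claims follow from the definition. Suppose that the first ad from $S$ on a page is in position $k$. The page loses at most $K$ ads, and by (R2) each costs at most $c_{qk}z_{qk}(\beta)$ in revenue. This quantity is the first ad's contribution to $\mathrm{val}_P(S)$. By A3, conversions do not fall. Averaging over pages proves the claim. ∎

**Proof of Theorem 1.** Fix a round. Let $(\alpha^{(\ell)},y^{(\ell)})$ be the true equilibrium at step $\ell$, and put $S_\ell^*=\{j:\alpha_j^{(\ell)}<\theta_\ell\beta_j\}$. Then
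$$S_\ell\subseteq S_\ell^*\subseteq S_{\ell-1}.\tag{4}$$
The first inclusion holds because $\alpha\le\tilde\alpha$. The second is trivial for $\ell=1$. For $\ell\ge2$, trimming lowers supply, so Lemma A.3 gives $\alpha^{(\ell-1)}\le\alpha^{(\ell)}$. Each $j\in S_\ell^*$ therefore has $\tilde\alpha_j^{(\ell-1)}\le(1+\xi)\alpha_j^{(\ell)}<\theta_{\ell-1}\beta_j$.

By (4) and Lemmas A.2 and B.2,
$$\sum_{j\in S_\ell^*}\beta_jy_j^{(\ell)}\le\mathrm{val}_{P_\ell}(S_\ell^*)=(1-p_\ell)\,\mathrm{val}_{P_{\ell-1}}(S_\ell^*).\tag{5}$$

*Step 1: A round has at most $D$ steps.* Suppose that $p_\ell=1$. Any $j\in S_\ell^*$ has $\beta_j>0$, so (5) forces $y_j^{(\ell)}=0$. Admissibility then gives
$$\alpha_j^{(\ell)}=\alpha_j^0\ge\beta_j/(1+\xi)\ge\theta_\ell\beta_j,$$
a contradiction. So $S_\ell$ is empty, and the algorithm returns.

If the round reaches step $\ell$, the halving test and Lemma B.2 give $\mathrm{val}_{P_{\ell-1}}(S_{\ell-1})\le2^{1-\ell}$. Since $D\ge4$, we have $2^{D/2}\ge D$. We also have $2^{D/2}\ge4K/\varepsilon$. Thus $2^{1-D}\le\tau$, and a round that reaches step $D$ has $p_D=1$.

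*Step 2: A returned policy has loss at most $\varepsilon$.* If $S_\ell$ is empty, then
$$\alpha^{(\ell)}\ge\theta_{\ell+1}\beta\ge(1-\varepsilon/4)\big(1-(D+1)\xi\big)\beta\ge(1-\varepsilon/2)\beta.$$
Each trim costs at most $K\tau$ by Lemma B.2. Using (R1),
$$F(\pi(P_\ell))\ge F(P_\ell)-\varepsilon/2\ge F(P_0)-DK\tau-\varepsilon/2\ge\mathrm{OPT}-\varepsilon.$$

*Step 3: A failed round yields area at least $\varepsilon\tau/16$.* Suppose that the round fails at step $\ell$, and write $(\alpha,y)$ for that step's equilibrium. For $j\in S_\ell^*$, define the open and possibly empty rectangle
$$R_j=\big((1+\xi)y_j,\ y_j(P_0)\big)\times\big((1+\xi)\alpha_j,\ \beta_j\big).$$
The second interval has length at least $(1-\theta_{\ell-1})\beta_j\ge\varepsilon\beta_j/4$.

Put $v=\mathrm{val}_{P_{\ell-1}}(S_\ell^*)\le1$. By Step 1, $p_\ell<1$. The failure test and (4) then give $p_\ell v\ge\tau/2$. Using (5) and $y(P_0)\ge y(P_{\ell-1})$,
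$$\sum_{j\in S_\ell^*}\mathrm{area}(R_j)\ge\frac\varepsilon4\sum_{j\in S_\ell^*}\beta_j\big[y_j(P_0)-(1+\xi)y_j\big]\ge\frac\varepsilon4\big[v-(1+\xi)(1-p_\ell)v\big]\ge\frac\varepsilon4(p_\ell v-\xi)\ge\frac{\varepsilon\tau}{16}.$$

*Step 4: An advertiser's rectangles from different rounds are disjoint.* Suppose that $(u,a)$ lies in two of them. The earlier round's last observation has $\tilde y_j<u$ and $\tilde\alpha_j<a$. The later round's initial plan has $y_j(P_0)>u$ and $\beta_j>a$. This contradicts the admissibility of the later plan.

*Step 5: Each rectangle lies in the advertiser's boxes, dilated by $1+\xi$.* Let $(1+\xi)(u,a)\in R_j$. Then $u>y_j$ and
$$\alpha_j^n\le\alpha_j<a<\beta_j/(1+\xi)\le\alpha_j^0.$$
Choose $s$ with $\alpha_j^{s+1}<a\le\alpha_j^s$. Since $h_j(u)\le\alpha_j<a\le h_j(y_j^s)$, we have $u>y_j^s$.

Suppose that $u>y_j^{s+1}$. Then $y_j(P_0)>(1+\xi)u>\tilde y_j^{s+1}$ and $\beta_j>(1+\xi)a>\tilde\alpha_j^{s+1}$, which contradicts admissibility. Hence $(u,a)\in B_{js}$.

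*Step 6: Counting.* By Steps 4 and 5 and Lemma B.1, all rectangles together have area at most $(1+\xi)^2/n\le2/n$. By Step 3, at most $32/(n\varepsilon\tau)=64KD/(n\varepsilon^2)$ rounds fail. The number of experiments is therefore at most
$$n+1+D\Big(1+\frac{64KD}{n\varepsilon^2}\Big)\le\frac{16\sqrt KD}\varepsilon+D+2\le\frac{18\sqrt KD}\varepsilon.\qquad∎$$

## C Benchmark Designs and Computation

Every market constructed below has $c_{q1}=1$, no other useful position, and zero conversions. An advertiser has $g=1$ on the queries where it is listed and $g=0$ elsewhere. Each auction is then a second-price auction, and a policy gives the probability of showing an ad on each query. The advertisers *Top* and *Low* have constant values $1$ and $\frac14$.

**Proof of Theorem 2.** Take two advertisers with $h(y)=p(2y)$. If the ad is shown with probability $x$, the market reports the equal split. The common value is $p(x)$ and the reward is $xp(x)$.

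Let $p_0(x)=\min\{1,1/(2x)\}$, whose reward never exceeds $\frac12$. Divide $[\frac12,1]$ into $2(N+1)$ intervals of width $w=1/(4(N+1))$. Choose one interval $[a,a+w]$ uniformly at random. On it, let $p$ equal $p_0(a)$ up to the midpoint and then fall linearly to $p_0(a+w)$. Elsewhere let $p=p_0$. The reward at the midpoint is at least $\frac12+\frac w4$.

Fix the design's random seed. Under $p_0$, its experiments and its output lie in the interiors of at most $N+1$ intervals. With probability at least $\frac12$, the chosen interval is not among them. The design then behaves as it does under $p_0$ and loses at least $w/4$. Its expected loss is at least $w/8$. ∎

**Proof of Theorem 3(a).** Call a plan *safe* if each $j$ satisfies one of two conditions:

- (i) $\beta_j\le\alpha_j^n$;
- (ii) $\beta_j\le\alpha_j^s$ and $y_j(P)\le y_j^s$ for some $s$.

The design returns the policy of a safe plan with the largest planned reward.

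*Safe plans deliver their reward.* Let $(\alpha,y)$ be an equilibrium of $\pi(P)$, and let $S=\{j:\alpha_j<\beta_j\}$. Since $\alpha\ge\alpha^n$, every $j\in S$ satisfies (ii). Thus $h_j(y_j)<\beta_j\le h_j(y_j(P))$, which gives $y_j>y_j(P)$. Lemma A.2 forces $S$ to be empty. By (R1), $F(\pi(P))\ge F(P)$.

*A good safe plan exists.* Take any policy $\pi$ with equilibrium $(\alpha,y)$. View this equilibrium as a plan, and lower its targets to $\beta=(1-\varepsilon/2)\alpha$. This costs at most $\varepsilon/2$.

If $\beta_j\le\alpha_j^n$, put $d_j=0$. Otherwise let $s<n$ be the last index with $\alpha_j^s\ge\beta_j$, and put $d_j=(y_j-y_j^s)_+$. When $d_j>0$, we have $\alpha_j^{s+1}<\beta_j\le\alpha_j\le\alpha_j^s$, and hence $y_j<y_j^{s+1}$. The box $B_{js}$ then has width at least $d_j$ and height at least $\varepsilon\alpha_j/2$. Lemma B.1 gives $\sum_j\alpha_jd_j\le2/(n\varepsilon)$.

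For each $j$ with $d_j>0$ in turn, trim $\{j\}$ with probability $d_j/y_j$. The resulting plan is safe. By Lemma B.2, the trims cost at most $2K/(n\varepsilon)\le\varepsilon/2$ in total. So this plan's reward is at least $F(\pi)-\varepsilon$. ∎

**Proof of Theorem 3(b).** Put $r=\lceil2\sqrt N\rceil\ge2$, $a=1/(8r^2)$ and $\Delta=1/(8r)$. We use unnormalized query masses, measure volumes in the same units, and normalize at the end.

*The market.* There are $r$ groups. Group $b$ has a large advertiser $B$, small advertisers $A_1,\dots,A_r$, and the following queries.

| Query | Mass | Bidders |
|---|---|---|
| Private | $1$ | $B$, Low |
| Shared $j$, for each $j\le r$ | $a$ | $B$, $A_j$ |
| Priced $j$, for each $j\le r$ | $1/r$ | Top, $A_j$ |

The value of $B$ is 1 up to volume $s_b=\frac12+\frac b{4r}$. It falls linearly to $\frac12$ at $s_b+a$ and stays there.

The value of $A_j$ lies in $I_j=[\frac12+(2j-1)\Delta,\ \frac12+2j\Delta]$. These intervals are disjoint subsets of $(\frac12,\frac34]$. At volume $xa$, the value is $\max I_j-\Delta\phi_t(x)$. The type $t\in\{0,1\}$ is an independent fair bit for each small advertiser, and
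$$\phi_0(x)=\min\{1,4x\},\qquad\phi_1(x)=\min\{1,(4x-1)_+\}.$$
The two types agree at $x=0$ and for $x\ge\frac12$. Advertiser $B$ always wins its private query, Top always wins the priced queries, and the groups do not interact.

*Each uniform experiment reveals at most one type.* Suppose that ads are shown with probability $x$. If $x\le s_b-ra$, then $B$ has value 1 and every $A_j$ in group $b$ has volume 0. If $x\ge s_b+a$, then $B$ has value $\frac12$ and every $A_j$ has volume $xa\ge a/2$. In both cases the observation does not depend on the group's types.

The intervals $(s_b-ra,s_b+a)$ are disjoint and lie above $\frac12$, so at most one group remains. In that group, whenever $\alpha_B\notin I_j$, advertiser $A_j$ has volume $0$ or $xa$. Changing its type then preserves the equilibrium.

Consider the group's equilibrium when all types are 0. If $\alpha_B$ lies in no $I_j$, it is an equilibrium for all types. Otherwise $\alpha_B\in I_{j^*}$, where $j^*$ is determined by $x$. Give $A_{j^*}$ its true type and take an equilibrium of the resulting market. It also has $\alpha_B\in I_{j^*}$. If not, it would be an equilibrium of the all-0 market with a different $\alpha_B$, contradicting Lemma A.3. It is therefore an equilibrium whatever the other types are, and we let the market report it.

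*Unknown types are costly.* Let $R_0=\frac14+\frac1r\sum_j\max I_j$, and consider any policy. If its load probability on a group's private query is below $\frac45$, the group earns at most $R_0-\frac1{20}+\frac34ra\le R_0$.

Otherwise $\alpha_B=\frac12$, because $s_b+a<\frac45$. Let $x_j$ be the load probability on shared query $j$. Since $\Delta/r=a$, the group earns at most
$$R_0+a\sum_j\psi_{t_j}(x_j),\qquad\psi_t(x)=x/2-\phi_t(x).$$
Equality holds when the private and priced queries have full load. On $[0,1]$ we have $\max\psi_0=0$, $\max\psi_1=\frac18$ and $\psi_0+\psi_1\le0$.

Hence $\mathbb E[\mathrm{OPT}]\ge rR_0+r^2a/16$. Given the design's seed and the at most $N$ revealed types, the other types are still independent fair bits. The design's expected reward is therefore at most $rR_0+Na/8$. Since $N\le r^2/4$, the gap is at least $r^2a/32=1/256$. Dividing by the total mass, which is at most $3r\le9\sqrt N$, proves the claim. ∎

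**Proof of Proposition 1.** Take a graph with edge set $E$, and use queries of unit mass. Each vertex $v$ has a query with bidders $A_v$ and Low. Each edge $uv$ has a query with bidders Top, $A_u$ and $A_v$. Give $A_v$ the curve $\max\{\frac12,1-y/2\}$.

Top wins every edge query, because any $A_v$ with positive volume has value below 1. Full load on these queries is therefore optimal. If vertex $v$ has load probability $x_v$, the reward is
$$|E|+\frac14\sum_vx_v-\frac12\sum_{uv\in E}\min\{x_u,x_v\}.$$
This function is convex, so it is maximized at a 0–1 vector. Removing one endpoint of a fully selected edge raises the reward. The maximum is thus $|E|$ plus one quarter of the graph's independence number. ∎

## D Regret Guarantee under Drift

**Lemma D.1 (Revenue gaps imply welfare gaps).** *Let $h\ge h'$ be $L$-smooth. For every policy $\pi$,*
$$0\le F_h(\pi)-F_{h'}(\pi)\le2\sqrt{\Lambda\,[U_h(\bar\omega)-U_{h'}(\bar\omega)]}.$$

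*Proof.* Write $z^h(\omega)$ for the sorted equilibrium scores under curves $h$. Sorting is a contraction in Euclidean norm. For two supplies and fixed curves, smoothness and (2) therefore give
$$\|z-z'\|^2\le\sum_jG_j(\alpha_j-\alpha'_j)^2\le L\,(\alpha-\alpha')\cdot(y'-y)\le L\|\omega'-\omega\|\,\|z-z'\|.$$
So $z^h$ and $z^{h'}$ are $L$-Lipschitz. In particular, $F_h$ is continuous and attains its maximum.

Put $f=U_h-U_{h'}$. By (3), $f$ has gradient $z^h-z^{h'}$ on the convex cone of supplies. This gradient is nonnegative by Lemma A.3. Hence $f$ is nondecreasing, and $f\ge f(0)=0$.

Let $\omega$ be the supply of $\pi$. Define $d_{q1}=0$ and $d_{q,k+1}=k(\omega_{qk}-\omega_{q,k+1})$. Then $d\ge0$ and $\sum_kd_{qk}=\sum_k\omega_{qk}\le1$, so $\|d\|\le1$. By (1),
$$\rho:=F_h(\pi)-F_{h'}(\pi)=\langle d,z^h(\omega)-z^{h'}(\omega)\rangle\in[0,1].$$

Take $\delta=\rho/(2\Lambda)\le1/K$. Coordinate $k+1$ of $\omega_q+\delta d_q$ lies between $\omega_{q,k+1}$ and $\omega_{qk}$, and $\omega_{qk}\le1/k$. So $\omega+\delta d$ is a supply and is at most $\bar\omega$. By (3),
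$$f(\bar\omega)\ge f(\omega+\delta d)-f(\omega)\ge\delta\langle d,z^h(\omega+\delta d)-z^{h'}(\omega)\rangle\ge\delta\rho-L\delta^2\ge\frac{\rho^2}{4\Lambda}.\qquad∎$$

**Proof of Theorem 4.** Fix a block. Let $V_b$ be the variation inside it, and let $\underline h$ be the pointwise minimum of its curves. Let $H^t$ and $H^{t+1}$ be the algorithm's curves before and after the update in period $t$.

Given the period-$t$ observation, put $E_j(u)=\min\{1,\alpha_j+(L/G_j)(y_j-u)_+\}$. Smoothness gives $E\ge h^t$, so $H^t\ge\underline h$ throughout the block. All these profiles are $L$-smooth.

The observed pair is an equilibrium under $E$, and $H^{t+1}\le E$. Lemma D.1 gives
$$F_{h^t}(\pi_t)=F_E(\pi_t)\ge F_{H^{t+1}}(\pi_t).$$
Next, $h^t-\underline h$ is pointwise at most the sum of the absolute changes within the block. Hence $U_{h^t}(\bar\omega)-U_{\underline h}(\bar\omega)\le V_b$. By Lemma D.1 and the choice of $\pi_t$,
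$$\max_\pi F_{h^t}(\pi)\le\max_\pi F_{\underline h}(\pi)+2\sqrt{\Lambda V_b}\le F_{H^t}(\pi_t)+2\sqrt{\Lambda V_b}.$$
Applying Lemma D.1 to $H^t\ge H^{t+1}$, the regret in period $t$ is at most
$$2\sqrt{\Lambda V_b}+2\sqrt{\Lambda\,[U_{H^t}(\bar\omega)-U_{H^{t+1}}(\bar\omega)]}.$$

The bracketed terms telescope over the block. Their sum is at most $\sum_k\bar\omega_{qk}\le\Gamma$. By Cauchy–Schwarz, the block's regret is at most $2\sqrt\Lambda\,(M\sqrt{V_b}+\sqrt{\Gamma M})$.

There are at most $2T/M$ blocks, and $\sum_bV_b\le V$. The total regret is therefore at most
$$2\sqrt\Lambda\,\Big(\sqrt{2TMV}+2T\sqrt{\Gamma/M}\Big).$$
The choice of $M$ gives $MV\le2\sqrt{\Gamma TV}$ and $M^{-1/2}\le T^{-1/2}+(V/(\Gamma T))^{1/4}$. Substituting these two bounds proves the theorem. ∎
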